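# A SHORT PROOF THAT DUAL STEEPEST DESCENT SOLVES COMPRESSIVE SENSING PROBLEMS, BASED ON THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse signals are commonly recovered by minimizing the $\ell^1$ norm under the constraints $Au=b$. Tendero, Ciril, Darbon and Serna showed that this can be done exactly, by following the subgradient flow of the dual problem through finitely many affine pieces. This paper gives a short proof of their complete result. It rests on one observation: a steepest path cannot turn without becoming less steep, since otherwise the chord across the corner would be steeper still. This shows both that the algorithm stops and that it follows the flow. The proof needs no existence theorem for maximal monotone operators, no duality theorem and no subdifferential calculus, and it never tracks which constraints stay active.

**Key words.** Compressive sensing, $\ell^1$ minimization, Steepest descent, Inverse scale space, Finite termination.

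**AMS subject classifications.** 34A60, 49M29, 90C05, 90C25.

## 1. Introduction

In compressive sensing one looks for a sparse vector $u\in\mathbb R^n$ that explains measurements $b\in\mathbb R^m$ taken with an $m\times n$ matrix $A$. Under suitable conditions (see, e.g., [5, 8]) it is found by solving

$$\inf_{u\in\mathbb R^n}\ \|u\|_{\ell^1}\quad\text{s.t.}\quad Au=b. \tag{$P_{\ell^1}$}$$

Tendero, Ciril, Darbon and Serna [14] solve this problem by steepest descent on its dual. Their main result is that the algorithm stops after finitely many iterations, computes the exact trajectory of the dual subgradient flow, and returns a solution to $(P_{\ell^1})$.

Related results are known for linear programs [2, 6], for maxima of affine functions [9, Sec. VIII.3.4], for inverse scale space flows [4, 12] and for diagonal linear networks [13]. The result of [14] has since been extended to the lasso [10] and to convex quadratic programs [11].

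This paper gives a simpler proof of that result. We ask of the proof that i) it covers the whole statement, for every starting point and with no non-degeneracy assumption, and that ii) it uses nothing beyond calculus and the projection onto a convex set.

The idea is the following. Suppose that a steepest path makes a turn, and that the second leg is at least as steep as the first. The chord across the corner loses the same height over a shorter distance. It is therefore steeper than the first leg, which is impossible.

The closest argument we know is due to De Loera, Hemmecke and Lee [7, Lemma 5], in a line of work going back to Edmonds, Karp and Bland. They compare two consecutive steps with their sum to show that steepness, measured in the $\ell^1$ norm, does not increase during circuit augmentation. We borrow this comparison. Our observation is that, in the Euclidean norm, its equality case yields both finite termination and the exact trajectory. The counting of active sets [9, 14] and the uniqueness argument by monotonicity [3] are classical.

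**Outline of the paper.** Section 2 describes the algorithm. Section 3 states two lemmas and the theorem. Section 4 compares the proof with earlier ones, and section 5 concludes. The proofs are in appendix 6. Notations are listed in appendix 7, and the two elementary facts we rely on are in appendix 8.

## 2. The Algorithm Solving $(P_{\ell^1})$

This section recalls the method of [14]. Let $a_1,\dots,a_n$ be the columns of $A$, and put $a_{n+j}:=-a_j$. The dual problem is

$$\inf_{\lambda\in\mathbb R^m} g(\lambda),\qquad g(\lambda):=\langle b,\lambda\rangle+\chi_C(\lambda), \tag{$D_{\ell^1}$}$$

where $C:=\{\lambda:\langle a_i,\lambda\rangle\le 1,\ i=1,\dots,2n\}$. Note that $0\in C$. For $\lambda\in C$, define

$$S(\lambda):=\{i:\langle a_i,\lambda\rangle=1\},\qquad G(\lambda):=\Big\{b+\sum_{i\in S(\lambda)}\eta_ia_i\ :\ \eta_i\ge0\Big\}. \tag{2.1}$$

The convex set $G(\lambda)$ is closed. Indeed, the coefficients of a point $s\in G(\lambda)$ satisfy $\sum\eta_i=\langle s-b,\lambda\rangle$, so along a convergent sequence of points they have a convergent subsequence. We can therefore define the direction and the step

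$$d(\lambda):=-\Pi_{G(\lambda)}(0),\qquad \Delta(\lambda):=\min\left\{\frac{1-\langle a_i,\lambda\rangle}{\langle a_i,d(\lambda)\rangle}\ :\ \langle a_i,d(\lambda)\rangle>0\right\}, \tag{2.2}$$

with $\min\varnothing=+\infty$. By the definition of $C$, for every $t\ge0$,

$$\lambda+t\,d(\lambda)\in C\iff t\le\Delta(\lambda). \tag{2.3}$$

Finally, let $U(\lambda)$ be the set of $u\in\mathbb R^n$ such that $u_j\ge0$ if $\langle a_j,\lambda\rangle=-1$, $u_j\le 0$ if $\langle a_j,\lambda\rangle=1$, and $u_j=0$ otherwise. The primal variable is recovered from the least squares problem

$$\min_{u\in U(\lambda)}\|Au-b\|. \tag{2.4}$$

> **Algorithm 2.1** (from [14]).
>
> **Input:** $A$, $b$ and $\lambda_0\in C$, for instance $\lambda_0=0$.
>
> For $k=0,1,\dots$:
> 1. Compute $d_k:=d(\lambda_k)$. If $d_k=0$, set $K:=k$ and leave the loop.
> 2. Set $\lambda_{k+1}:=\lambda_k+\Delta(\lambda_k)\,d_k$.
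>
> **Output:** any minimizer $\bar u$ of (2.4) with $\lambda=\lambda_K$.

The algorithm is designed to integrate the evolution equation

$$\frac{\mathrm d^+\lambda}{\mathrm dt}(t)=-\Pi_{\partial g(\lambda(t))}(0),\qquad \lambda(0)=\lambda_0. \tag{2.5}$$

A solution is a continuous, right-differentiable map from $[0,+\infty)$ to $C$ that satisfies (2.5) at every $t\ge0$.

*Remark 2.1.* The implementation in [14] also rescales an iterate that has left $C$ through rounding. By (2.3), this never happens in exact arithmetic.

## 3. From the Triangle Inequality to $\ell^1$ Solutions

This section establishes the validity of algorithm 2.1. We begin with the standard fact that $d(\lambda)$ is a steepest direction: along it, $g$ drops by at least $\|d(\lambda)\|$ per unit length, and no chord starting at $\lambda$ does better.

**Lemma 3.1** (Steepest direction). *Let $b\in\mathbb R^m$ be arbitrary, $\lambda\in C$ and $d:=d(\lambda)$. Then*

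$$\Delta(\lambda)>0\quad\text{and}\quad\langle b,d\rangle\le-\|d\|^2, \tag{3.1}$$

$$g(\lambda)-g(\mu)\le\langle d,\mu-\lambda\rangle\le\|d\|\,\|\mu-\lambda\|\qquad\text{for all }\mu\in C. \tag{3.2}$$

*Consequently, $\lambda$ solves $(D_{\ell^1})$ iff $d=0$. Moreover, $\partial g(\lambda)=G(\lambda)$.*

*Proof.* See appendix 6.1. ∎

The next lemma is the observation made in the introduction.

**Lemma 3.2** (Cutting the corner). *Let $\lambda\in C$, $d:=d(\lambda)$ and $t\ge0$. Assume that $\lambda':=\lambda+td\in C$, and let $d':=d(\lambda')$. If $\|d'\|\ge\|d\|$, then $d'=d$.*

*Proof.* See appendix 6.2. ∎

We use this lemma twice. At the end of a step the direction has to change, so its norm drops. Before the end of a step the norm cannot drop, so the direction does not change. These two facts give the theorem.

**Theorem 3.3** (Validity of algorithm 2.1 [14]). *Assume that $b$ is in the range of $A$, as is the case when $A$ has full row rank. Let $\lambda_0\in C$.*

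1. *(Finite termination) The loop ends at some $K<3^n$. All iterates lie in $C$, we have $0<\Delta(\lambda_k)<+\infty$ for $k<K$, and*
$$\|d_0\|>\|d_1\|>\dots>\|d_K\|=0 .$$

2. *(Optimality) The point $\lambda_K$ solves $(D_{\ell^1})$. For any solution $\lambda$ to $(D_{\ell^1})$, problem (2.4) has minimizers, and they are exactly the solutions to $(P_{\ell^1})$. In particular, $\bar u$ solves $(P_{\ell^1})$.*

3. *(Exact trajectory) Let $t_0:=0$ and $t_{k+1}:=t_k+\Delta(\lambda_k)$, so that $t_{K+1}=+\infty$. Equation (2.5) has exactly one solution, namely*
$$\lambda(t)=\lambda_k+(t-t_k)\,d_k,\qquad t\in[t_k,t_{k+1}),\quad k=0,\dots,K. \tag{3.3}$$
*In particular, $\lambda(t)=\lambda_K$ for all $t\ge t_K$.*

*Proof.* See appendix 6.3. ∎

*Remark 3.4.* In [14] this result is spread over several statements. Item 2 contains Proposition 3.4 of that paper, and items 1–3 together contain its Propositions 3.6 and 3.12–3.15. The assumption on $b$ is the weaker one mentioned in its Remark 3.2.

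## 4. Comparison With Earlier Proofs

The earlier proofs go through the invariant

$$-d(\lambda)\in\partial g\big(\lambda+t\,d(\lambda)\big)\qquad\text{for }0\le t\le\Delta(\lambda); \tag{4.1}$$

see [14, Eq. (3.17) and Sec. 6.12] and [10, Prop. 4.1(iii)]. The most economical version we know is the least squares one (see, e.g., [4, 13]). There one chooses coefficients $\eta_i$ for the projection and derives complementary slackness. One deduces that the constraints with $\eta_i>0$ stay active, so that the old fit is admissible in the next least squares problem. One then shows that it is no longer optimal.

Lemma 3.2 replaces these steps by one chain of inequalities between the sides of a triangle. It does not use (4.1), and it carries no multiplier or subgradient from one iterate to the next. The least squares argument is itself fairly short, so for termination alone the gain lies in the number of notions involved more than in the number of lines. For the complete theorem, the general theory is removed as well, as table 4.1 shows.

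**Table 4.1.** *Ingredients of the proofs. The analysis in [10] also covers the lasso.*

| Step | [14] | [10] | This paper |
|---|---|---|---|
| Formula for $\partial g$ | Subdifferential calculus, normal cones | Subdifferential calculus, normal cones | Lemma 3.1 |
| Properties of $d(\lambda)$ | Projection inequality, directional derivatives | Moreau decomposition, KKT conditions | Projection inequality |
| Behavior along a step | Invariant (4.1) | Invariant (4.1) | Triangle inequality |
| Primal and dual solutions | Fenchel duality, asymptotic convergence of the flow | Fenchel duality | Inequalities (3.2), (6.2) |
| Well-posedness of (2.5) | Maximal monotone theory [1, 3] | Maximal monotone theory [1, 3] | Lemmas 3.1, 3.2 |

## 5. Conclusion

The finite termination of algorithm 2.1 and its agreement with the subgradient flow have a common cause, namely the equality case of the triangle inequality. The existence of the flow, its convergence and the solvability of both problems come out as consequences. The bound on $K$ is a plain count of active sets; see [13] for a finer count in the case $\lambda_0=0$.

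## 6. Appendix

### 6.1. Proof of lemma 3.1

By proposition 8.1, we have $\langle d,s+d\rangle\le0$ for all $s\in G(\lambda)$. For $i\in S(\lambda)$, the choice $s=-d+a_i$ gives $\langle a_i,d\rangle\le0$. Hence every numerator in (2.2) is positive, and $\Delta(\lambda)>0$. The choice $s=b$ gives the rest of (3.1).

Let $\mu\in C$. We have $\langle a_i,\mu-\lambda\rangle\le0$ for $i\in S(\lambda)$, and $-d-b$ is a non-negative combination of these $a_i$. Thus $\langle -d-b,\mu-\lambda\rangle\le0$. With the Cauchy–Schwarz inequality, this is (3.2).

If $d=0$, then $\lambda$ minimizes $g$ by (3.2). If $d\ne0$, it does not, by (3.1). In other words, $\lambda$ minimizes $\langle b,\cdot\rangle$ on $C$ iff $0\in G(\lambda)$. Applied with $b-s$ in place of $b$, for any $s\in\mathbb R^m$, this equivalence reads: $s\in\partial g(\lambda)$ iff $s\in G(\lambda)$. ∎

### 6.2. Proof of lemma 3.2

We may assume that $x:=td\neq0$, since otherwise $\lambda'=\lambda$. By (3.1) there is $y=\varepsilon d'$, with $\varepsilon>0$, such that $\lambda'+y\in C$. Apply (3.1) to each of the legs $x$ and $y$, and (3.2) to the chord $x+y$:

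$$\|d\|\,\|x\|+\|d'\|\,\|y\|\ \le\ g(\lambda)-g(\lambda+x+y)\ \le\ \|d\|\,\|x+y\|\ \le\ \|d\|\,\big(\|x\|+\|y\|\big). \tag{6.1}$$

Since $\|d'\|\ge\|d\|>0$, we have $y\ne0$ and equality holds throughout. Hence $\|d'\|=\|d\|$, and $x$ and $y$ point in the same direction. That is, $d'=d$. ∎

### 6.3. Proof of theorem 3.3

*Step 1. Finite termination.* Suppose that $\lambda_k\in C$ and $d_k\ne0$. By (3.1), $d_k$ is not orthogonal to $b$, so it is not orthogonal to all columns of $A$. Since the $a_i$ come in opposite pairs, some $\langle a_i,d_k\rangle$ is positive. Thus $0<\Delta(\lambda_k)<+\infty$ and $\lambda_{k+1}\in C$.

A short move from $\lambda_{k+1}$ along $d_{k+1}$ stays in $C$ by (3.1), whereas any move along $d_k$ leaves $C$ by (2.3). So $d_{k+1}\ne d_k$, and lemma 3.2 gives $\|d_{k+1}\|<\|d_k\|$.

As $d_k$ depends only on $S(\lambda_k)$, no active set occurs twice. An active set never contains both $j$ and $n+j$, so there are at most $3^n$ of them. This proves item 1.

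*Step 2. Optimality.* Since $d_K=0$, the point $\lambda_K$ solves $(D_{\ell^1})$ by lemma 3.1. Let $\lambda$ be any solution to $(D_{\ell^1})$. The same lemma gives $0\in G(\lambda)$, and $G(\lambda)=b-AU(\lambda)$ by definition. Hence the minimizers of (2.4) are the $u\in U(\lambda)$ with $Au=b$, and there is at least one. Every $u$ with $Au=b$ satisfies

$$\|u\|_{\ell^1}\ \ge\ -\sum_{j=1}^n u_j\langle a_j,\lambda\rangle\ =\ -\langle b,\lambda\rangle, \tag{6.2}$$

because $|\langle a_j,\lambda\rangle|\le1$, and equality holds exactly when $u\in U(\lambda)$. This proves item 2.

*Step 3. Exact trajectory.* By lemma 3.1, the right-hand side of (2.5) is $d(\lambda(t))$. The path (3.3) is continuous, stays in $C$ and satisfies (2.5) for $t\ge t_K$.

Let $k<K$ and $t\in[t_k,t_{k+1})$. The point $\lambda(t)$ is a convex combination of $\lambda_k$ and $\lambda_{k+1}$ with positive weight on $\lambda_k$, so a constraint that is strict at $\lambda_k$ is strict at $\lambda(t)$. Thus $G(\lambda(t))\subset G(\lambda_k)$, whence $\|d(\lambda(t))\|\ge\|d_k\|$. Lemma 3.2 gives $d(\lambda(t))=d_k$, so (3.3) solves (2.5).

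Let $\mu(\cdot)$ be any solution to (2.5). Adding the first inequality of (3.2) for the pairs $(\lambda(t),\mu(t))$ and $(\mu(t),\lambda(t))$, we get

$$\frac{\mathrm d^+}{\mathrm dt}\|\lambda(t)-\mu(t)\|^2=2\,\big\langle d(\lambda(t))-d(\mu(t)),\ \lambda(t)-\mu(t)\big\rangle\le0 .$$

Since $\lambda(0)=\mu(0)$, proposition 8.2 gives $\mu(\cdot)=\lambda(\cdot)$. This proves item 3. ∎

## 7. Glossary of notations

- **(i)** (Norm) $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
- **(ii)** (Characteristic function) $\chi_C$ equals $0$ on $C$ and $+\infty$ elsewhere.
- **(iii)** (Subdifferential) $s\in\partial g(\lambda)$ means that $\lambda$ minimizes $g-\langle s,\cdot\rangle$.
- **(iv)** (Projection) $\Pi_G(0)$ is the point of least norm in $G$.
- **(v)** (Right derivative) $\mathrm d^+/\mathrm dt$ is the derivative from the right.

## 8. Mathematical background

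**Proposition 8.1** (Projection inequality [9, Thm. III.3.1.1]). *A non-empty closed convex set $G\subset\mathbb R^m$ has a unique point $p$ of least norm, and $\langle p,s-p\rangle\ge0$ for all $s\in G$.*

**Proposition 8.2** (Non-positive right derivative). *If $\varphi:[0,+\infty)\to\mathbb R$ is continuous and has a non-positive right derivative everywhere, then $\varphi(T)\le\varphi(0)$ for all $T\ge0$.*

*Proof.* Otherwise $\varphi(T)>\varphi(0)+\varepsilon T$ for some $T,\varepsilon>0$. At the largest $t\in[0,T]$ with $\varphi(t)\le\varphi(0)+\varepsilon t$, the right derivative is at least $\varepsilon$, a contradiction. ∎
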